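# The Price of Inexact Function Values for Matrix Functions with Approximately Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an $L$-smooth function of an $m\times n$ matrix, $m\le n$, with initial optimality gap $\Delta$ and with all gradients within relative distance $\delta$ of rank $r$. Allen et al. (2026) reach $\|\nabla f\|^2\le\varepsilon$ with $O(rnT)$ exact directional derivatives, where $T=L\Delta/\varepsilon$, provided $\delta^2\lesssim r/m$. They leave the case of inexact function values open.

We treat function values with adversarial error at most $\nu$. Suppose that $\delta$ is below a small constant and $\varepsilon\ge CL\nu\sqrt{rn}$, and put $\rho=\delta\sqrt{mn}\,L\nu/\varepsilon$. We give an algorithm that uses $O\big(rn(1+T+\rho\sqrt{\log(2+\rho)})\big)$ evaluations. For $r\ge2$ and $C\le T\le c\,rn/\log(rn)$, we prove that no randomized algorithm improves on this by more than logarithmic factors. If also $r\ge\log n$ and $\rho\ge n^{\Omega(1)}$, the bound is optimal up to a constant.

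The hard example explains the new term. When $\rho\gg\log n$, polynomially many evaluations cannot recover its gradient at the starting point, and the only stationary points they can find lie far above the starting value.

## 1 Introduction

The task studied here is to find an $\varepsilon$-stationary point, meaning a matrix $X$ with $\|\nabla f(X)\|^2\le\varepsilon$, for the problem

$$\min_{X\in\mathbb R^{m\times n}}f(X).$$

Allen et al. (2026) observe that the gradients arising in language model fine-tuning are often close to low rank. They recover such gradients from $O(rn)$ directional derivatives by matrix sensing, and then run gradient descent. Their last appendix turns to finite differences of inexact function values and leaves the analysis for future work. Balancing the two error terms given there requires $\varepsilon\gtrsim L\nu\,mn$, where $\nu$ is the evaluation error.

We ask how far their guarantees can be carried into this setting. The answer depends on three dimensionless quantities:

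$$T=\frac{L\Delta}{\varepsilon},\qquad s=\sqrt{rn}\,\frac{L\nu}{\varepsilon},\qquad \rho=\delta\sqrt{mn}\,\frac{L\nu}{\varepsilon}.$$

Suppose that $\delta$ and $s$ are below small constants. If $\rho$ is also small, then $O(rn)$ evaluations recover any gradient with $\|\nabla f\|^2\ge\varepsilon$ to small relative error. If $r\ge2$ and $\rho\gg\log n$, recovery at a prescribed point can be impossible with polynomially many evaluations.

Stationary points can nevertheless still be found. The evaluation error then acts like an increase of the initial gap,

$$\Delta\quad\longrightarrow\quad\Delta+\nu\,\delta\sqrt{mn\log(2+\rho)}. \tag{1}$$

Our main result, Theorem 3, is an example that forces such an increase. An algorithm must climb before it can reach a stationary point, and it pays $\Omega(rn)$ evaluations for each $\varepsilon/L$ of height. Table 1 gives the conditions under which our bounds match.

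| Oracle | Conditions | Number of queries | Reference |
|---|---|---|---|
| Exact directional derivatives | $\delta^2\lesssim r/m$ | $O(rnT)$ | Allen et al. |
| Values with error $\nu$ | $\delta\le\delta_0$, $s\le s_0$ | $O\big(rn(1+T+\rho\sqrt{\log(2+\rho)})\big)$ | Theorem 2 |
| Values with error $\nu$ | also $r\ge2$, $C\le T\le c\,rn/\log(rn)$ | $\Omega\big(rn(T+\rho/\log n)\big)$ | Corollary 1 |
| Values with error $\nu$ | also $r\ge\log n$, $\rho\ge n^{\Omega(1)}$ | $\Theta\big(rn(T+\rho\sqrt{\log\rho})\big)$ | Corollary 1 |

*Table 1: The cost of finding an $\varepsilon$-stationary point. The constants $\delta_0,s_0>0$ are universal.*

Note that $\rho=s\delta\sqrt{m/r}$. The new term is therefore negligible in the range $\delta^2\lesssim r/m$ covered by the convergence theorem of Allen et al. It arises for a fixed small $\delta$ as the matrix grows.

### 1.1 Notation and Conventions

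Throughout, $1\le r\le m\le n$ and $n\ge2$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\star$ for the Frobenius, spectral and nuclear norms. A best approximation of $A$ of rank at most $r$ is denoted $\operatorname{Proj}_r(A)$. For random $A$, let $\|A\|_{L^p}=(\mathbb E\|A\|^p)^{1/p}$. The matrices $Z,Z_1,Z_2,\dots$ are independent, with independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive universal constants that may change between occurrences. Set

$$W=\sqrt{rn}+\delta\sqrt{mn}.$$

**Assumption 1.** $\nabla f$ is $L$-Lipschitz in the Frobenius norm, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $X$, $\|\nabla f(X)-\operatorname{Proj}_r(\nabla f(X))\|\le\delta\|\nabla f(X)\|$, where $\delta\le1/2$.

**Assumption 3.** An evaluation at $X$ returns $\hat f(X)$ with $|\hat f(X)-f(X)|\le\nu$, where $\nu>0$.

Our upper bounds allow each error to depend on all queries made so far. In our lower bounds, $\hat f$ is a function fixed before the run.

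Algorithms may be randomized and adaptive, know all parameters, and may output a point they have not queried. Let $\mathcal Q$ be the least evaluation budget with which some algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–3.

## 2 Related Work

**Bounded evaluation errors.** Berahas et al. (2022) analyze the standard gradient estimators under bounded errors. Limits on the tolerable error are studied by Singer and Vondrák (2015) and Risteski and Li (2016) for convex problems, by Jin et al. (2018) for second-order stationarity, and by Loginov et al. (2026) for highly smooth problems. From this literature we take Gaussian smoothing (see also Nesterov and Spokoiny, 2017) and the device of hiding a random direction beneath the error. These works do not assume low-rank gradients.

**Structured objectives.** Cai et al. (2022) treat approximately sparse gradients with bounded errors, under an entrywise $\ell_1$ bound on the Hessian. Akiyama (2026) and Peng et al. (2026) obtain rates governed by Hessian traces. Assumption 2 allows a trace of order $\delta^2mnL$, so their rates do not give the factor $rn$.

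**Lower bounds.** Our construction contains a chain of hidden directions in the style of Carmon et al. (2020). Xia and Yuan (2026) prove that randomized algorithms need $\Omega(DT)$ exact function values in dimension $D\gtrsim T\log T$. With $D=rn$, this is the term $rnT$ in Table 1. The term involving $\rho$, the forced climb, and the separation between recovery and optimization are, to our knowledge, new.

**Recovery from bounded errors.** Jacques et al. (2011) showed in sparse recovery that oversampling and an $\ell_p$ data fit reduce the effect of quantization by a factor of order $\sqrt p$. We use this idea, together with the small-ball method of Koltchinskii and Mendelson (2015). Drawing fresh directions at each iteration removes the restriction $\delta^2\lesssim r/m$, as in the instance optimality in probability of Cohen et al. (2009).

## 3 Low-rank gradients under smoothing

For $h\ge0$, define the $L$-smooth function $F_h(X)=\mathbb Ef(X+hZ)$. The perturbation $hZ$ has norm about $h\sqrt{mn}$. The gradient at the perturbed point fluctuates much less than this suggests.

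**Lemma 1.** Suppose Assumptions 1 and 2 hold, and let $M=\nabla F_h(X)$. For every $p\ge1$,

$$\|\nabla f(X+hZ)-M\|_{L^p}+\|M-\operatorname{Proj}_r(M)\|\le C\Big(\delta\|M\|+Lh\sqrt{r(n+p)}\Big).$$

So if $X$ is nearly stationary for $F_h$ and $Lh\sqrt{rn}\ll\sqrt\varepsilon$, then $X+hZ$ is typically nearly stationary for $f$. The point $X$ itself need not be. The larger quantity $W$ enters when the radius changes.

**Lemma 2.** Suppose Assumptions 1 and 2 hold. For $0\le h\le h'$ and $a=W(h'-h)$,

$$|F_{h'}(X)-F_h(X)|\le Ca\big(\|\nabla F_h(X)\|+La+Lh'\sqrt{rn}\big).$$

Both lemmas are proved in Appendix A.

## 4 Gradient Recovery

Given a point $X$, a radius $h>0$ and an exponent $p\ge4$, draw $d=\lceil e^{8p}rn\rceil$ fresh directions. Put

$$y_i=\frac{\hat f(X+hZ_i)-\hat f(X-hZ_i)}{2h},\qquad [\mathcal Z(G)]_i=\langle Z_i,G\rangle,\qquad |v|_p=\Big(\frac1d\sum_{i=1}^d|v_i|^p\Big)^{1/p}.$$

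With $\mu=e^{-3}\sqrt p$, let $\mathtt{Recover}(X,h,p)$ be a solution of the convex program

$$\min_G\ |y-\mathcal Z(G)|_p+\frac{\mu}{4\sqrt r}\|G\|_\star. \tag{2}$$

**Lemma 3.** There is a universal $\delta_0>0$ such that, under Assumptions 1–3 with $\delta\le\delta_0$, the estimate $G=\mathtt{Recover}(X,h,p)$ satisfies

$$\|G-\nabla F_h(X)\|_{L^2}\le\frac{\|\nabla F_h(X)\|}{100}+C\Big(Lh\sqrt{r(n+p)}+\frac{\nu}{h\sqrt p}\Big).$$

To estimate $\nabla f(X)$ itself, we must also account for the difference between $F_h$ and $f$.

**Theorem 1.** Suppose Assumptions 1–3 hold with $\delta\le\delta_0$. Then $G=\mathtt{Recover}(X,\sqrt{\nu/(LW)},4)$ uses $O(rn)$ evaluations and satisfies

$$\|G-\nabla f(X)\|_{L^2}\le\tfrac1{10}\|\nabla f(X)\|+C\sqrt{L\nu W}.$$

The proofs are in Appendix B. Since $L\nu W=(s+\rho)\varepsilon$, Theorem 1 gives no useful estimate of a gradient of size $\sqrt\varepsilon$ when $\rho$ is large. Theorem 3(c) shows that other estimators face the same obstacle.

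## 5 Proposed Algorithm

The algorithm descends on $F_h$ while *increasing* $h$, and returns a perturbed iterate. The few early iterations have a small radius and suffer most from the errors, so they use a larger exponent $p$.

**Algorithm 1** (growing-radius descent).

1. **Input:** a constant $\kappa\ge1$ and a number of iterations $K$. Set $X_1=0$ and $J=\lceil1+\rho\rceil$.
2. For all $k\ge1$, define
$$p_k=4+\tfrac1{16}\log\max\{J/k,1\},\qquad h_k=\frac{\kappa\nu}{\sqrt\varepsilon}\sqrt{\min\{k/J,1\}}\;p_k^{-1/4}.$$
3. For $k=1,\dots,K$, compute $G_k=\mathtt{Recover}(X_k,h_k,p_k)$ and set $X_{k+1}=X_k-G_k/L$.
4. **Return** $\hat X=X_k+h_kZ$, with $k$ uniform on $\{1,\dots,K\}$ and $Z$ fresh.

**Theorem 2.** There are universal constants $s_0\in(0,1]$ and $\kappa$ for which the following holds. Suppose Assumptions 1–3 hold, $\delta\le\delta_0$ and $s\le s_0$. Put

$$T_\nu=1+T+\rho\sqrt{\log(2+\rho)}.$$

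With $K=\lceil CT_\nu\rceil$, Algorithm 1 makes $O(rnT_\nu)$ evaluations, and

$$\mathbb E\|\nabla f(\hat X)\|^2\le\frac{\varepsilon}{10},\qquad \mathbb Ef(\hat X)-\inf f=O\Big(\frac{\varepsilon}{L}T_\nu\Big).$$

By Markov's inequality, $\mathcal Q=O(rnT_\nu)$. The proof is in Appendix B.

## 6 Lower Bounds

### 6.1 An example that forces a climb

Theorem 2 allows the output to be much worse than the starting point, and allows many iterations even when $T$ is constant. Both features are unavoidable.

**Theorem 3.** Let $r\ge2$, $0<\delta\le1/2$, $s\le1$ and $T\ge C$. For a budget $Q\ge2$, put

$$\ell=\sqrt{\log Q}+\frac{\log Q}{\sqrt r},\qquad H=\frac\rho\ell\log\frac\rho\ell,$$

and suppose $\rho\ge C\ell$. There is a distribution over pairs $(f,\hat f)$, all satisfying Assumptions 1–3 and $\|\nabla f(0)\|^2>\varepsilon$, such that every algorithm making at most $Q$ evaluations has the following limitations.

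**(a)** With probability at most $0.02$, it outputs an $\varepsilon$-stationary point whose value is below $f(0)+cH\varepsilon/L$.

**(b)** If it also makes at most $c\,rnH$ evaluations, then it outputs an $\varepsilon$-stationary point with probability at most $0.12$.

**(c)** With probability at most $0.02$, it outputs a matrix $G$ with $\|G-\nabla f(0)\|\le\frac12\|\nabla f(0)\|$.

The proof is in Appendix C. To describe the example, split $X$ into its first $\lceil r/2\rceil$ rows $x$ and its remaining rows $Y$. Up to scaling, the function is

$$g(x,Y)=\tfrac12\|x\|^2+\phi\big(\eta(Y)-\langle U,Y\rangle\big)\,\Lambda(x),\qquad \eta(Y)=\sqrt{4+\delta^2\|Y\|^2/4}. \tag{3}$$

Here $U$ is a hidden low-rank matrix of unit norm, and $\phi$ is a ramp that rises logarithmically and then levels off. The bounded factor $\Lambda$ contains a chain of hidden directions.

The point $(0,3U)$ is a global minimizer. To detect $U$ through the errors, however, an algorithm needs long probes $Y$. The term $\eta$ makes long probes go uphill, and Assumption 2 permits this because $\|\nabla\eta\|\le\delta/2$. The slope of $\phi$ decays at the rate at which the signal $\langle U,Y\rangle$ grows, so $U$ stays hidden at every scale. The algorithm can make $\nabla_Yg$ small only at the top of the ramp. There it faces a chain whose length is proportional to the height of the ramp.

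### 6.2 The query complexity

We also record two bounds that hold already for functions of the first $r$ rows.

**Proposition 1.** Let $T\ge C$.

**(a)** If $T\le c\,rn/\log(rn)$, then $\mathcal Q\ge c\,rnT$. This remains true if each query returns the exact value and one exact directional derivative.

**(b)** If $L\nu\le\varepsilon$, then $\mathcal Q+1\ge\frac13e^{cs^2}$.

For function values, part (a) is due to Xia and Yuan (2026). The version with directional derivatives, raised by Peng et al. (2026), is a by-product of our chain. It shows that the rate of Allen et al. is optimal for their own oracle in this range of $T$.

Part (b) is the standard hidden-direction argument. It shows that, with polynomially many evaluations, the condition on $s$ in Theorem 2 can be relaxed by at most a factor $O(\sqrt{\log n})$.

**Corollary 1.** Let $r\ge2$, $\delta\le\delta_0$, $s\le s_0$ and $C\le T\le c\,rn/\log(rn)$. Then

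$$c\,rn\Big(T+\frac{\rho}{\log n}\Big)\le\mathcal Q\le C\,rn\Big(T+\rho\sqrt{\log(2+\rho)}\Big).$$

If moreover $\rho\ge n^\gamma$ for a fixed $\gamma>0$, and $n$ is large enough in terms of $\gamma$, then

$$\mathcal Q\ge c\gamma\,rn\Big(T+\rho\sqrt{\min\{r,\log n\}}\Big).$$

In that case, $\mathcal Q=\Theta_\gamma\big(rn(T+\rho\sqrt{\log\rho})\big)$ whenever $r\ge\log n$.

**Remark.** Take $m=n$, $r=\lceil\log n\rceil$, $\delta=\delta_0$, a large constant $T$, and $L\nu/\varepsilon=n^{-3/4}$. With exact values, $O(rn)$ evaluations suffice. With this error, the cost is $\Theta(rn\cdot n^{1/4}\sqrt{\log n})$. If the gradients have rank at most $r$ exactly, the same error leaves the cost at $O(rn)$.

## 7 Discussion and Limitations

Our bounds match up to constants only in the last regime of Corollary 1. For $2\le r<\log n$ and $\rho\ge n^\gamma$, they may differ by a factor of order $\sqrt{(\log n)/r}$. For smaller $\rho$, the gap is at most of order $\log^{3/2}n$. We prove no lower bound involving $\rho$ for $r=1$, because (3) uses separate low-rank blocks for the chain and the ramp.

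The errors in the lower bound are adversarial, and ordinary rounding may be easier to handle. Algorithm 1 is meant to identify the complexity. It needs the problem parameters, stores its directions, and has large constants that we have not optimized.

## 8 Conclusion

For small $\delta$, the rank-aware cost of $O(rn)$ evaluations per iteration, on average, survives evaluation errors up to order $\varepsilon/(L\sqrt{rn})$. Recovery of the gradient at a prescribed point can fail much earlier. Between these two thresholds, the small full-rank part of the gradient acts as the additional optimality gap (1), and in the last regime of Corollary 1 no algorithm can reduce that price by more than a constant factor.

## Appendix A. Smoothing Lemmas

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
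- A 1-Lipschitz function of a uniform unit vector in $\mathbb R^D$ deviates from its mean by $t$ with probability at most $2e^{-cDt^2}$.
- $\mathbb E\|Z\|_2\le2\sqrt n$.

We also use the Maurey–Pisier inequality (Pisier, 1986). For a $C^1$ function $\zeta$ and $p\ge1$,

$$\|\zeta(Z)-\mathbb E\zeta(Z)\|_{L^p}\le C\sqrt p\,\|\nabla\zeta(Z)\|_{L^p}. \tag{4}$$

In Appendices A and B we replace $f(X)$ by $(L/\varepsilon)f(\sqrt\varepsilon X/L)$. Thus $L=\varepsilon=1$, $\Delta=T$ and $\nu W=s+\rho$.

**Proof of Lemma 1.** Write $\Gamma=\nabla f(X+hZ)$, so that $\mathbb E\Gamma=M$. Put $b=h\sqrt{r(n+p)}$.

For unit vectors $u,v$, the function $u^\top\Gamma v$ is $h$-Lipschitz in $Z$. A union bound over $1/4$-nets of the two spheres gives

$$\mathbb P\big(\|\Gamma-M\|_2>2ht\big)\le2\cdot9^{m+n}e^{-t^2/2}.$$

Hence $\xi=\sqrt r\,\|\Gamma-M\|_2$ satisfies $\|\xi\|_{L^p}\le Cb$. Since $A\mapsto\|\operatorname{Proj}_r(A)\|$ is a norm,

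$$(1-\delta)\|\Gamma\|\le\|\operatorname{Proj}_r(\Gamma)\|\le\|M\|+\xi.$$

In particular, $\|\Gamma\|_{L^p}\le2\|M\|+Cb$.

Let $(\Gamma',\xi')$ be an independent copy of $(\Gamma,\xi)$. The matrix $\Gamma-\Gamma'$ is within $\delta(\|\Gamma\|+\|\Gamma'\|)$ of a matrix of rank at most $2r$. Separating its top $2r$ singular values from the rest gives

$$\|\Gamma-\Gamma'\|\le\sqrt2(\xi+\xi')+\delta(\|\Gamma\|+\|\Gamma'\|).$$

By Jensen's inequality, $\|\Gamma-M\|_{L^p}\le\|\Gamma-\Gamma'\|_{L^p}\le C(\delta\|M\|+b)$. Finally,

$$\|M-\operatorname{Proj}_r(M)\|\le\mathbb E\|M-\operatorname{Proj}_r(\Gamma)\|\le\mathbb E\|M-\Gamma\|+\delta\,\mathbb E\|\Gamma\|\le C(\delta\|M\|+b).\qquad\square$$

**Proof of Lemma 2.** We may assume $h'>h$. Put $b=h'\sqrt{rn}$. The map $(t,Y)\mapsto F_t(Y)$ is $C^1$, and $\partial_tF_t(Y)=\mathbb E\langle\Gamma,Z\rangle$ with $\Gamma=\nabla f(Y+tZ)$. Assumption 2 gives

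$$|\langle\Gamma,Z\rangle|\le\|\Gamma\|\big(\sqrt r\|Z\|_2+\delta\|Z\|\big).$$

By Cauchy–Schwarz and Lemma 1, there is a universal $C_0$ with

$$|\partial_tF_t(Y)|\le C_0W\big(\|\nabla F_t(Y)\|+b\big)\qquad(0\le t\le h').$$

On $[h,h']$, solve

$$\dot Y=-C_0W\frac{\nabla F_t(Y)}{\sqrt{\|\nabla F_t(Y)\|^2+b^2}},\qquad Y(h')=X.$$

The right side is bounded, continuous, and Lipschitz in $Y$, so a solution exists. It satisfies $\|Y(h)-X\|\le C_0a$.

Because $v^2/\sqrt{v^2+b^2}\ge v-b$ for $v\ge0$, we have $\frac{d}{dt}F_t(Y(t))\le2C_0Wb$. Integrating, and then using the smoothness of $F_h$,

$$F_{h'}(X)\le F_h(Y(h))+2C_0ab\le F_h(X)+C_0a\|\nabla F_h(X)\|+\tfrac12C_0^2a^2+2C_0ab.$$

Reversing the sign in the differential equation gives the matching lower estimate. $\square$

## Appendix B. Recovery and convergence

**Proof of Lemma 3.** We first show that, with probability at least $1-e^{-50rn}$,

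$$|\mathcal Z(A)|_p+\frac{\mu}{4\sqrt r}\|A\|_\star\ge\mu\|A\|\qquad\text{for all }A. \tag{5}$$

It suffices to consider $A$ in $\mathcal S=\{A:\|A\|=1,\ \|A\|_\star\le4\sqrt r\}$. Let $\varphi(t)=\min\{1,(|t|-\sqrt p)_+\}$. For $A\in\mathcal S$, integrating the normal density over $\sqrt p+1\le|t|\le\sqrt p+2$ gives

$$\mathbb E\varphi(\langle Z,A\rangle)\ge\sqrt{2/\pi}\,e^{-2p}\ge2e^{-3p}.$$

The function $\varphi$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle therefore give

$$\mathbb E\sup_{A\in\mathcal S}\Big|\frac1d\sum_i\varphi(\langle Z_i,A\rangle)-\mathbb E\varphi(\langle Z,A\rangle)\Big|\le\frac{16\sqrt r\,\mathbb E\|Z\|_2}{\sqrt d}\le32\sqrt{\frac{rn}d}.$$

By the bounded differences inequality, the supremum is at most $37\sqrt{rn/d}\le e^{-3p}$, except with probability $e^{-50rn}$. On this event, each $A\in\mathcal S$ has $|\langle Z_i,A\rangle|\ge\sqrt p$ for at least a fraction $e^{-3p}$ of the indices. So $|\mathcal Z(A)|_p\ge\mu$, which proves (5).

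Now let $M=\nabla F_h(X)$, $M_r=\operatorname{Proj}_r(M)$, $A=G-M_r$ and $R=|y-\mathcal Z(M_r)|_p$. Mirsky's inequality for singular values gives

$$\|G\|_\star\ge\sum_i|\sigma_i(M_r)-\sigma_i(A)|\ge\|M_r\|_\star+\|A\|_\star-2\sqrt r\|A\|.$$

Comparing $G$ with $M_r$ in (2), we obtain

$$|\mathcal Z(A)|_p+\frac{\mu}{4\sqrt r}\|A\|_\star\le2R+\frac\mu2\|A\|.$$

Thus $\|A\|\le4R/\mu$ when (5) holds. In every case, the same comparison gives $\|G\|_\star\le4\sqrt rR/\mu+\|M_r\|_\star$, and hence $\|A\|\le4\sqrt rR/\mu+2\sqrt r\|M\|$. Applying Hölder's inequality on the event that (5) fails,

$$\|A\|_{L^2}\le\frac{C\|R\|_{L^4}}{\sqrt p}+10^{-3}\|M\|. \tag{6}$$

To bound $R$, consider

$$\zeta(Z)=\frac{f(X+hZ)-f(X-hZ)}{2h}-\langle M_r,Z\rangle.$$

This function is odd, so it has mean zero. Its gradient is $\frac12\big(\nabla f(X+hZ)+\nabla f(X-hZ)\big)-M_r$. Whatever the evaluation errors are, $R\le\nu/h+|(\zeta(Z_i))_i|_p$. By (4) and Lemma 1,

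$$\|R\|_{L^4}\le\|R\|_{L^p}\le\frac\nu h+C\sqrt p\Big(\delta\|M\|+h\sqrt{r(n+p)}\Big).$$

Insert this in (6), and add the bound on $\|M-M_r\|$ from Lemma 1. The coefficient of $\|M\|$ is $10^{-3}+C\delta$, which is at most $1/100$ when $\delta_0$ is small. $\square$

**Proof of Theorem 1.** Put $h=\sqrt{\nu/W}$, $a=Wh=\sqrt{\nu W}$ and $v=\|\nabla f(X)\|$. The function $q=F_h-f$ is 2-smooth. By Lemma 2, $|q(Y)|\le Ca(\|\nabla f(Y)\|+a)$ for all $Y$. Moving a distance $t$ from $X$ along $\nabla q(X)$ therefore gives

$$t\|\nabla q(X)\|-t^2\le Ca(v+t+a).$$

With $t=v/20+a$, this yields $\|\nabla F_h(X)-\nabla f(X)\|\le v/20+Ca$. Both additive terms in Lemma 3 are $O(a)$, so the triangle inequality completes the proof. $\square$

**Proof of Theorem 2.** Set $h_0=0$ and

$$a_k=W(h_k-h_{k-1}),\qquad \beta_k=h_k\sqrt{r(n+p_k)}+\frac{\nu}{h_k\sqrt{p_k}}.$$

Write $M_k=\nabla F_{h_k}(X_k)$ and $\Phi_k=\mathbb EF_{h_k}(X_k)-\inf f\ge0$.

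*One iteration.* Smoothness gives

$$F_{h_k}(X_{k+1})\le F_{h_k}(X_k)-\tfrac12\|M_k\|^2+\tfrac12\|G_k-M_k\|^2$$

and $\|\nabla F_{h_k}(X_{k+1})\|\le2\|M_k\|+\|G_k-M_k\|$. The radii are nondecreasing, so Lemma 2 and Young's inequality give

$$F_{h_{k+1}}(X_{k+1})-F_{h_k}(X_{k+1})\le\tfrac18\|M_k\|^2+\tfrac12\|G_k-M_k\|^2+C(a_{k+1}^2+\beta_{k+1}^2).$$

Add these bounds and apply Lemma 3 conditionally on the past:

$$\Phi_{k+1}\le\Phi_k-\tfrac14\mathbb E\|M_k\|^2+C(a_{k+1}^2+\beta_k^2+\beta_{k+1}^2).$$

Since $\|\nabla f(0)\|^2\le2T$, Lemma 2 also gives $\Phi_1\le2T+C(a_1^2+\beta_1^2)$. With $\Sigma=\sum_{k\le K+1}(a_k^2+\beta_k^2)$, telescoping yields

$$\max_{k\le K}\Phi_k+\sum_{k\le K}\mathbb E\|M_k\|^2\le C(T+\Sigma). \tag{7}$$

*The schedule.* Grouping indices by $2^{-i-1}J<k\le2^{-i}J$ shows that

$$S:=\sum_{k\le J}\frac1{k\sqrt{p_k}}\le C\sum_{0\le i\le\log_2J}\frac1{\sqrt{1+i}}\le C\sqrt{\log(2J)}.$$

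As a function of real $k\in[1,J]$, the radius $h_k$ has logarithmic derivative $\frac1{2k}+\frac1{64kp_k}\le\frac1k$. Hence $h_k/k$ is nonincreasing, and $h_k-h_{k-1}\le h_k/k$. Also $a_k=0$ for $k>J$, and $\nu W\le J$. It follows that

$$\sum_ka_k^2\le\frac{\kappa^2\nu^2W^2}{J}S\le\kappa^2JS.$$

Directly from the definitions,

$$h_k^2r(n+p_k)\le C\kappa^2s^2,\qquad\frac{\nu^2}{h_k^2p_k}=\frac{\max\{J/k,1\}}{\kappa^2\sqrt{p_k}}.$$

Since $JS\le CT_\nu$, we conclude that

$$T+\Sigma\le C\kappa^2T_\nu+C(\kappa^{-2}+\kappa^2s^2)K.$$

*The output.* Lemma 1 and (7) give $\mathbb E\|\nabla f(\hat X)\|^2\le C(T+\Sigma)/K$. Choose $\kappa$ large, then $s_0=\kappa^{-2}$, and then $K$ a large multiple of $T_\nu$. This makes the bound at most $1/10$. Moreover, $\mathbb Ef(\hat X)-\inf f\le\max_k\Phi_k=O(T_\nu)$.

The number of evaluations is

$$2\sum_{k\le K}\lceil e^{8p_k}rn\rceil\le Crn\Big(K+\sum_{k\le J}\sqrt{J/k}\Big)=O(rnT_\nu).\qquad\square$$

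## Appendix C. Proofs of the lower bounds

Each example is a function $g$ with $L_0$-Lipschitz gradient, for a universal $L_0$. We rescale it to

$$f(X)=\frac{4L_0\varepsilon}{L}\,g\Big(\frac{L}{2L_0\sqrt\varepsilon}X\Big). \tag{8}$$

Then $f$ is $L$-smooth, and $\varepsilon$-stationarity means $\|\nabla g\|\le1/2$. For $g$, the permitted gap is $T/(4L_0)$ and the permitted error is $L\nu/(4L_0\varepsilon)$. By conditioning on its random seed, we may treat the algorithm as deterministic.

### C.1 Intermediate lemmas

The chain must be bounded, and must remain hard when its strength varies by a factor of two.

**Lemma 4.** Let $D\ge2$ and $1\le N\le cD/\log D$ be integers. There are a universal $C_2$ and a random function $E:\mathbb R^D\to\mathbb R$ with the following properties.

**(a)** $|E|\le C_2N$, $\|\nabla E\|\le C_2\sqrt N$, and $\nabla E$ is $C_2$-Lipschitz.

**(b)** Suppose a procedure adaptively selects at most $cDN$ pairs $(x,z)$, and learns $E(x)$ and $\langle z,\nabla E(x)\rangle$ after each. With probability at least $0.9$, all its points $x$ satisfy

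$$\|x-\lambda\nabla E(x)\|\ge1\qquad\text{for every }\lambda\in[\tfrac12,1]. \tag{9}$$

**Proof.** *Construction.* Fix smooth functions on $\mathbb R$ as follows.

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/2]$, and vanishes on $[1,\infty)$.
- $w(t)=t^2\chi(t/2)$. Thus $w(t)=t^2$ for $t\le1$, and $w(t)=0$ for $t\ge2$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,2]$, is constant on $[7,\infty)$, and has $\psi'\ge1$ on $[3,6]$.
- $\omega$ is nondecreasing, $\omega'$ has compact support, and $\omega'\ge8$ on $[-1,3]$.

Let $u_1,\dots,u_N$ be a uniformly random orthonormal family. Write $y_i=\langle u_i,x\rangle$, and let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$, with $P_0=I$. Define

$$S_i=\{x:\ y_l\ge6\text{ for all }l<i,\ \ y_i\le3\},$$

$$q_j(x)=\|P_jx\|^2+\sum_{i\le j}w(y_i),\qquad V_j(x)=\sum_{i\le j}\chi\big(\operatorname{dist}(x,S_i)^2\big)\,\omega(y_i).$$

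For constants $B,R\ge1$ chosen below, set

$$E_j(x)=\chi\Big(\frac{\|x\|^2}{R^2N}\Big)\Big[B\sum_{i\le j}\psi(y_i)+\chi\Big(\frac{q_j(x)}{B^2}\Big)V_j(x)\Big],\qquad E=E_N.$$

Note that $E_j$ is a fixed function of $\|x\|^2,y_1,\dots,y_j$.

*Derivative bounds.* A nonnegative function $q$ with $O(1)$-Lipschitz gradient satisfies $\|\nabla q\|^2=O(q)$. Consequently, the gradient of $\chi(q/t^2)$ has norm $O(1/t)$ and Lipschitz constant $O(1/t^2)$. This applies to $\|x\|^2$, to $q_N$, and to

$$\operatorname{dist}(x,S_i)^2=\sum_{l<i}(6-y_l)_+^2+(y_i-3)_+^2.$$

The sets $S_i$ are at mutual distance at least $3$, so the summands of $V_N$ have disjoint supports. Therefore the value, gradient norm and gradient Lipschitz constant of $\chi(q_N/B^2)V_N$ are bounded by a universal $C_1$ that does not depend on $B$. Fix $B=2C_1+14$.

For $\sum_i\psi(y_i)$, the same three quantities are $O(N)$, $O(\sqrt N)$ and $O(1)$. The product rule now gives (a), with $C_2$ independent of $R$. Fix $R=2C_2+2$.

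*Points that violate (9).* We claim that any such point has

$$\|x\|<\tfrac12R\sqrt N,\qquad q_N(x)<\tfrac14B^2,\qquad y_i>6\ \text{ for all }i. \tag{10}$$

The first inequality follows from (a), and makes the outer cutoff equal to $1$ near $x$. Hence

$$\|P_Nx\|^2+\sum_i\big(y_i-\lambda B\psi'(y_i)\big)^2<(1+C_1)^2. \tag{11}$$

The $i$th summand is at least $w(y_i)$: it equals $y_i^2$ when $y_i\le2$, and $w(y_i)=0$ otherwise. This proves the second inequality in (10), so the inner cutoff also equals $1$ near $x$.

No $y_i$ lies in $[3,6]$, since then $\lambda B\psi'(y_i)-y_i\ge C_1+1$, contradicting (11). If some $y_i<3$, take the first such index. Then $x$ is interior to $S_i$, and $V_N=\omega(y_i)$ near $x$. It follows that

$$\langle u_i,x-\lambda\nabla E(x)\rangle\le y_i-\lambda\omega'(y_i)\le-1.$$

This contradicts the failure of (9), and proves (10).

*Locality.* Put $\theta=1/(2B)$. Call $x$ *$j$-uninformed* if

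$$|y_j|\le\theta\|P_{j-1}x\|,\qquad |y_i|\le\frac{\|x\|}{2R\sqrt N}\quad\text{for all }i>j.$$

We claim that $E=E_j$ near any such point, and that (9) holds there.

If $\|x\|>R\sqrt N$, both functions vanish near $x$. Otherwise $|y_i|\le1/2$ for $i>j$, so near $x$ these indices contribute nothing to $\sum_i\psi(y_i)$, and $q_N=q_j$. If now $q_j(x)>B^2$, the inner cutoff vanishes near $x$.

In the remaining case $\|P_jx\|\le B$. Then $|y_j|\le\theta(|y_j|+B)$, so $|y_j|\le1$. Thus $\operatorname{dist}(x,S_i)\ge5$ for $i>j$, and $V_N=V_j$ near $x$.

In all three cases $E=E_j$ near $x$ and one of the conditions in (10) fails. This proves the claim.

*Probability.* Divide the queries into at most $N$ consecutive blocks of size $b=\lfloor\theta^2D/16\rfloor$. For small $c$, the hypotheses force $D$ to be large, $N\le D/2$ and $bN\ge cDN$. Consider an auxiliary run in which block $j$ is answered using $E_j$.

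Condition on $u_1,\dots,u_{j-1}$, which determine all earlier blocks. An answer in block $j$ is determined by $\langle u_j,x\rangle$ and $\langle u_j,z\rangle$. Apply Gram–Schmidt to the successive vectors $P_{j-1}x,P_{j-1}z$, padding when necessary. This gives orthonormal vectors $v_1,\dots,v_{2b}$ in the range of $P_{j-1}$, each determined by the coordinates of $u_j$ along the preceding ones.

Given those coordinates, the remaining component of $u_j$ is uniform on a sphere in the remaining subspace. By induction, $(\langle u_j,v_l\rangle)_{l\le2b}$ has the law of the first $2b$ coordinates of a uniform unit vector in dimension $D-j+1$. Its norm has mean at most $\sqrt{4b/D}\le\theta/2$, and exceeds $\theta$ with probability at most $2e^{-c'D}$. Outside this event, the first condition for being $j$-uninformed holds throughout the block.

Next condition on $u_1,\dots,u_j$, which determine all points in block $j$. Each later $u_i$ is uniform on the unit sphere of the range of $P_j$. For any one point and index, the second condition fails with probability at most $2e^{-c'D/N}$.

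The total failure probability is at most $2Ne^{-c'D}+2bN^2e^{-c'D/N}$, which is at most $0.1$ for small $c$. Outside the failure event, locality and induction on the queries show that the true run equals the auxiliary run and satisfies (9). $\square$

The next lemma supplies the hidden matrix in (3).

**Lemma 5.** Let $r\ge2$ and $m'=m-\lceil r/2\rceil$. There are a universal $C_3$ and a random $U\in\mathbb R^{m'\times n}$, of unit norm and rank at most $r'=\lfloor r/2\rfloor$, with the following property. Let $Q\ge2$, and let $\ell$ be as in Theorem 3. For any $Q+1$ fixed matrices $Y$, with probability at least $0.98$ they all satisfy

$$|\langle U,Y\rangle|\le\frac{C_3\ell}{\sqrt{mn}}\|Y\|. \tag{12}$$

**Proof.** Take $U=AB^\top/\|AB^\top\|$, where $A\in\mathbb R^{m'\times r'}$ and $B\in\mathbb R^{n\times r'}$ are independent standard Gaussian matrices.

A positive semidefinite Gaussian quadratic form $S$ of mean one satisfies

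$$\mathbb P(S\le t)\le e\,\mathbb Ee^{-S/t}\le e(1+2/t)^{-1/2}.$$

Apply this, after normalizing, to $\|A\|^2$ and then to $\|AB^\top\|^2$ conditionally on $A$. It gives $\|AB^\top\|^2\ge c\,m'nr'$ with probability at least $0.99$.

For fixed $Y$, Gaussian concentration gives $\|Y^\top A\|\le(\sqrt{r'}+\sqrt{2t})\|Y\|$, except with probability $e^{-t}$. Given $A$, the variable $\langle AB^\top,Y\rangle$ is centered Gaussian with variance $\|Y^\top A\|^2$. So, except with probability $3e^{-t}$,

$$|\langle AB^\top,Y\rangle|\le\sqrt{2t}\,(\sqrt{r'}+\sqrt{2t})\|Y\|.$$

Take $t=\log(300(Q+1))\le C\log Q$ and apply a union bound. The result follows because $m'\ge m/3$ and $r'\ge r/3$. $\square$

### C.2 Proof of Theorem 3

*Construction.* Put $a=c_1\rho/\ell$, with a small universal $c_1$ fixed below. By increasing the constant in the hypothesis $\rho\ge C\ell$, we may assume that $a$ exceeds any required universal constant. Define $\phi=0$ on $(-\infty,0]$, and

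$$\phi'(t)=\begin{cases}t,&0\le t\le\sqrt a,\\ a/t,&\sqrt a\le t\le a,\\ (a+1-t)_+,&t\ge a.\end{cases}$$

The derivative $\phi'$ is 1-Lipschitz and is at least $1$ on $[1,a]$. For $t>0$, it is at most $\min\{t,\sqrt a,a/t\}$. The height of the ramp is

$$\bar\phi:=\sup\phi=\tfrac12(a+a\log a+1)\ge cH,$$

and $\phi(t)\ge\bar\phi-1/2$ for $t\ge a$.

Let $D=\lceil r/2\rceil n$ and $N=\lceil\bar\phi\rceil$. Since $s\le1$, we have $\rho\le\sqrt n$. Hence $n$ is large and $N\le C\sqrt n\log n$, so Lemma 4 applies. Draw $E$ from Lemma 4 and, independently, $U$ from Lemma 5. Define $g$ by (3), with

$$\Lambda(x)=\frac{(C_2+1)N-E(x)}{\bar\phi}\in[1,\,4C_2+2].$$

Write $t=\eta(Y)-\langle U,Y\rangle$, $\lambda=\phi(t)/\bar\phi$ and $\alpha=\phi'(t)\Lambda(x)$. Then

$$\nabla_xg=x-\lambda\nabla E(x),\qquad\nabla_Yg=\alpha\big(\nabla\eta(Y)-U\big). \tag{13}$$

*Assumption 2.* Since $\|\nabla\eta\|\le\delta/2$, we have $\|\nabla_Yg\|\ge3\alpha/4$. Deleting the term $\alpha\nabla\eta$ from (13) leaves a matrix of rank at most $\lceil r/2\rceil+\lfloor r/2\rfloor=r$. The deleted term has norm at most $\alpha\delta/2\le\delta\|\nabla g\|$.

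*Assumption 1.* We have $g\ge0$ and $g(0)=2\Lambda(0)\le C$, so the gap is admissible when $T\ge C$. The gradient of $g$ is locally Lipschitz. It therefore suffices to bound the blocks of the Hessian in operator norm almost everywhere.

- The $xx$ block is $I-\lambda\nabla^2E$, of norm at most $1+C_2$.
- The mixed block has norm at most $\frac54\sqrt a\,C_2\sqrt N/\bar\phi\le C$.
- The $YY$ block is $\Lambda\big(\phi''(t)\,\nabla t\otimes\nabla t+\phi'(t)\nabla^2\eta\big)$. Here $\nabla^2\eta$ has norm at most $\delta^2/(4\eta)$, while $\phi'(t)\le\eta+\|Y\|\le(1+2/\delta)\eta$. So this block is bounded as well.

Thus $g$ is $L_0$-smooth for a universal $L_0$ that does not depend on $c_1$.

*Assumption 3.* Call $(x,Y)$ *blind* if (12) holds. At a blind point,

$$|\langle U,Y\rangle|\le\tau\eta(Y),\qquad\tau=\frac{2C_3\ell}{\delta\sqrt{mn}}.$$

The condition $s\le1$ implies $\delta\sqrt{mn}\ge\rho\ge C\ell$, so $\tau\le1/2$. In particular, $t\ge\eta/2\ge1$ at blind points. Define

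$$g^\circ(x,Y)=\tfrac12\|x\|^2+\phi(\eta(Y))\Lambda(x),$$

which does not involve $U$. At a blind point, the mean value theorem gives

$$|g-g^\circ|\le\Lambda\cdot\frac{2a}{\eta}\cdot\tau\eta\le Cc_1\frac{L\nu}{\varepsilon}.$$

Fix $c_1$ so that the right side is at most $L\nu/(4L_0\varepsilon)$. Let $\hat g$ equal $g^\circ$ at blind points and $g$ elsewhere. Rescaling both functions by (8) gives an admissible pair $(f,\hat f)$.

*The run.* Run the algorithm with answers from $g^\circ$. Its queries and output are then independent of $U$. By Lemma 5, they are all blind with probability at least $0.98$. On this event, the run with $\hat g$ is identical.

Suppose a blind point has $\|\nabla g\|\le1/2$. Then $\phi'(t)\le\alpha\le2/3$. Since $t\ge1$, this forces $t>a$. Therefore

$$g(x,Y)\ge\bar\phi-\tfrac12,\qquad\lambda\in[\tfrac12,1],\qquad\|x-\lambda\nabla E(x)\|\le\tfrac12. \tag{14}$$

The first inequality gives $g(x,Y)-g(0)\ge cH$. This proves (a).

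For (b), each answer from $g^\circ$ can be computed from one value of $E$. Count the output as one more query. For small $c$, Lemma 4(b) covers $c\,rnH+1$ queries, because $D\ge rn/2$ and $N\ge\bar\phi$. So the output of the run with $g^\circ$ satisfies (14) with probability at most $0.1$. The true success probability is at most $0.1+0.02$.

For (c), evaluate (13) at the origin. There $t=2$, $\nabla\eta=0$ and $\alpha\ge2$, so $\|\nabla f(0)\|^2>\varepsilon$. For large $a$,

$$\|\nabla_xg(0)\|\le2C_2\sqrt N/\bar\phi\le\tfrac12.$$

Hence $\nabla f(0)$ makes an angle of less than $15^\circ$ with $(0,-U)$. An estimate with relative error at most $1/2$ is nonzero and makes an angle of at most $30^\circ$ with $\nabla f(0)$. Its angle with $(0,-U)$ is thus below $45^\circ$. Such an estimate is not blind, because $C_3\ell/\sqrt{mn}=\tau\delta/2\le1/8$. This proves (c). $\square$

### C.3 Proofs of Proposition 1 and Corollary 1

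**Proof of Proposition 1.** Let $x\in\mathbb R^{rn}$ consist of the first $r$ rows of $X$. Every smooth function of $x$ satisfies Assumption 2.

For (a), take $g=\frac12\|x\|^2-E(x)$, with $E$ from Lemma 4, $D=rn$ and $N=\lfloor cT\rfloor$. The gap is at most $2C_2N$, which is admissible for small $c$. Values and directional derivatives of $g$ can be computed from those of $E$. The claim follows from (9) with $\lambda=1$, counting the output as a query.

For (b), take a uniform unit vector $u$ and

$$g(x)=\tfrac12\|x\|^2-2\chi(\|x\|^2/B^2)\langle u,x\rangle.$$

The gradient of the second term is bounded by a universal $C_4$ independent of $B$. Fix $B=2C_4+2$. The smoothness constant and gap of $g$ are then universal.

If $\|\nabla g(x)\|\le1/2$, then $\|x\|<B/2$, so $\nabla g(x)=x-2u$. This forces $\langle u,x\rangle>\|x\|/2$.

Put $\tau=cL\nu/\varepsilon\le1/2$. Let the oracle return $\frac12\|x\|^2$ when $|\langle u,x\rangle|\le\tau\|x\|$, and the true value otherwise. Its error is at most $2B\tau$, which is admissible for small $c$. In the run answered by $\frac12\|x\|^2$, each query and the output violate this inequality with probability at most $2e^{-c'rn\tau^2}$. Without a violation, the true run is identical and fails. Hence $2(\mathcal Q+1)e^{-cs^2}\ge2/3$. $\square$

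**Proof of Corollary 1.** The upper bound is Theorem 2, and Proposition 1(a) gives $\mathcal Q\ge c\,rnT$. For the second term, take $Q=n^3$ in Theorem 3. Then

$$1\le\ell\le\frac{C\log n}{\sqrt{\min\{r,\log n\}}}.$$

If the hypothesis $\rho\ge C\ell$ fails, then $\rho/\log n=O(1)$, and the first lower bound follows already. Otherwise $H\le\rho^2\le n$, so $rnH\le n^3$. Theorem 3(b) then gives $\mathcal Q\ge c\,rnH$, and $H\ge c\rho/\log n$.

If $\rho\ge n^\gamma$ and $n$ is large, the hypothesis holds and $\log(\rho/\ell)\ge\frac\gamma2\log n$. Therefore

$$H\ge c\gamma\rho\sqrt{\min\{r,\log n\}}.$$

Averaging the two lower bounds on $\mathcal Q$ gives the stated sums. The last assertion follows from $n^\gamma\le\rho\le\sqrt n$. $\square$
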